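# Localizing Policy Gradient Estimates to a Bounded Number of Action Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Action Transition Policy Gradient (ATPG) of Grudic and Ungar (2000) differentiates the policy only where the agent changes actions. Their theorem asserts that the bias vanishes with the step length δ, and gives neither a rate nor a variance bound. We present a Telescoped ATPG estimate and prove that its error is optimal up to constants.

Suppose an episode has H steps and the derivative of the log-policy changes by a fraction η per step. The new estimate differentiates the policy at no more than 3 + 6ηH action transitions, counting the start as one. Its bias is O(η) relative to the largest possible gradient, and its variance has the same worst-case order as REINFORCE with a baseline. When η = O(δ) and H = O(1/δ), the number of differentiations per episode stays bounded as δ → 0. If they may be placed away from transitions, the estimate is exactly unbiased at every step length.

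For ηH ≥ 1, the minimax normalized squared error from L episodes and q differentiations is of order min{1, 1/L + ηH/q}. Restricting differentiation to action transitions adds a term of exact order η².

## 1. Introduction

Policy Gradient (PG) algorithms improve a stochastic policy π(s,a;θ) by estimating the gradient g = ∂ρ/∂θ of its expected return (Williams, 1992; Sutton et al., 2000). Direct sampling methods such as REINFORCE need no function approximation of the state-action value function Q. However, they differentiate the policy at every visited state, although consecutive states in a finely discretized control problem are almost identical.

Grudic and Ungar (2000) proposed to exploit this closeness by using only the times at which the action changes. Their ATPG Approximation Theorem states that the resulting estimate becomes unbiased as δ → 0 when Q and π are Lipschitz. Three issues remain.

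1. An episode may have order 1/δ steps, so a vanishing error per step need not give a vanishing total error.
2. The number of transitions is then typically of order 1/δ as well.
3. The proof needs samples of Q that remain unbiased given the *next* action. Returns from the episode itself lack this property, and Section 5 shows that the conclusion can fail for them.

Later work treats variance and cost separately. A leave-one-out baseline reduces variance without bias (Kool et al., 2019). For smooth deterministic dynamics, Munos (2006) gives a pathwise estimate that converges as the time step shrinks. Both differentiate at every step. Sang et al. (2026) and Hwang and Kim (2026) differentiate on a random subset or prefix of the steps and reweight, which preserves the mean but adds variance. Osband (2026) skips backward passes using a gate computed from the forward pass. The lower bounds of Huang and Jiang (2020), Kallus and Uehara (2020) and Cesani et al. (2026) count trajectories, and do not constrain where or how often the policy is differentiated.

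This paper determines how many differentiations are needed, and how much accuracy is lost by confining them to action transitions.

## 2. The Proposed Telescoped ATPG Algorithm

The score of the executed action factors as $J_tc_t$. The matrix $J_t$ holds the derivatives of the log-probabilities of all actions. It is expensive to compute and changes slowly. The vector $c_t$ is the indicator of the executed action minus the vector of action probabilities. It changes quickly, but the agent already knows it.

We approximate the slow factor in two stages. First, $J_t$ is held fixed between transitions. It may become stale during a long run of one action, but the resulting bias at each step is proportional to the probability of ending the run. These two effects cancel, however rare transitions are.

Second, the values of $J_t$ at the transitions in a block of about 1/η steps are written as a telescoping sum, and one term is sampled. The sampled matrix is determined before the action that multiplies it. Its errors therefore accumulate as a martingale.

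Sampling a telescoping sum is a known debiasing device (Rhee & Glynn, 2015; Beatson & Adams, 2019). Periodic refreshes corrected by differences appear in SARAH (Nguyen et al., 2017), and freezing an integrand is standard in stochastic quadrature (e.g., Eisenmann & Kruse, 2018). Our contributions are their use on the slow factor of the score, the cancellation at transitions, and the matching lower bounds.

## 3. Policy Gradient RL Formulation

Consider a Markov Decision Process (MDP) with a fixed initial state $s_0$, $M\ge2$ actions, bounded rewards, horizon $H$ and discount $\gamma\in(0,1]$. Write

$$G=\sum_{t=0}^{H-1}\gamma^tr_{t+1},\qquad \rho=E[G],\qquad T=\sum_{t=0}^{H-1}\gamma^t .$$

Let $V_t$ and $Q_t$ be the value functions, with $V_H=0$. The policy is positive and differentiable in θ, with $\partial_\theta\log\pi$ uniformly bounded near the current parameter.

Let $\pi_t=\pi(s_t,\cdot\,;\theta)$ and $c_t=e_{a_t}-\pi_t$, where $e_a$ is a unit coordinate vector. Let $J_t$ have columns $J_t(a)=\partial_\theta\log\pi(s_t,a;\theta)$. Since $J_t\pi_t=0$, the likelihood ratio formula (Williams, 1992) reads

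$$g=E\Big[G\sum_tJ_tc_t\Big].\tag{1}$$

A *query* is an evaluation of $J_t$ at one visited state. We write $|\cdot|$ for the Euclidean norm and set $\|J\|=\max_{a,b}|J(a)-J(b)|$. If the entries of $v$ sum to zero, then

$$|Jv|\le\tfrac12\|J\|\,|v|_1.\tag{2}$$

We use two conditions, with $0<\eta\le1$.

**(A1)** Almost surely, $\|J_t\|\le B$ and $\|J_t-J_{t-1}\|\le\eta B$.

**(A2)** Given $s_t$, the variable $r_{t+1}+\gamma V_{t+1}(s_{t+1})$ lies in an interval of length Δ.

One form of the estimate also uses:

**(A3)** Almost surely, $|\log\pi_t(a)-\log\pi_{t-1}(a)|\le\eta$ for all $a$.

Suppose steps have length at most δ. If $\log\pi$ and its θ-derivative are Lipschitz in $s$, then η = O(δ). If also the $V_t$ are uniformly Lipschitz and the possible one-step rewards at each state differ by O(δ), then Δ = O(δ). We call this case, with H = O(1/δ), the *small-step regime*.

The natural unit of error is $B\Delta T$. Inequality (8) below gives $|g|\le B\Delta T$, and a one-state problem with two equally likely actions attains $B\Delta T/4$.

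## 4. Telescoped Action Transition Policy Gradient

### 4.1 Telescoped ATPG Approximation

For $t\ge1$ put $I_t=\mathbf 1\{a_t\ne a_{t-1}\}$ and $\lambda_t=1-\pi_t(a_{t-1})$. The *transition times* are 0 and the times with $I_t=1$. Let $\sigma(t)$ be the last transition time strictly before $t$, with $\sigma(0)=0$, and let $j_t=t-\sigma(t)$.

Let $\mathcal T$ be either the set of all times or the set of transition times. Divide the nonnegative integers into consecutive blocks of length $k=\lfloor1/\eta\rfloor$. In each block draw one integer uniformly, independently of the episode. For $\tau\in\mathcal T$, let $\tau_0$ be the first element of $\mathcal T$ in its block, and let $u$ be that block's draw. Define

$$\widehat J_\tau=J_{\tau_0}+\mathbf 1\{\tau_0<u\le\tau\}\;k\,\frac{J_{u^+}-J_{u^-}}{u^+-u^-},\tag{3}$$

where $u^-<u\le u^+$ are consecutive elements of $\mathcal T$. When the indicator is one, these exist and satisfy $\tau_0\le u^-<u^+\le\tau$.

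Each episode receives a weight vector $W$, in one of three forms.

| Form | $\mathcal T$ | $W$ |
|---|---|---|
| Exact | all times | $\sum_t\widehat J_t\,c_t$ |
| Transition | transition times | $\sum_t\widehat J_{\sigma(t)}\,c_t$ |
| Record | transition times | $\sum_t\widehat J_{\sigma(t)}\,\widehat c_t$ |

The record form avoids even the action probabilities between transitions. Set $\widehat c_0=c_0$ and, for $t\ge1$,

$$\begin{aligned}x_t&=(e_{a_{t-1}}-\pi_{\sigma(t)})\,\mathbf 1\{\eta j_t\le1\},\\ v_t&=e_{a_{t-1}}-\pi_t-x_t,\\ \widehat c_t&=c_t+(I_t/\lambda_t-1)\,v_t .\end{aligned}\tag{4}$$

This is an inverse probability correction (Horvitz & Thompson, 1952). If $I_t=0$, then $\widehat c_t=x_t$. Hence the record form of $W$ depends on the episode only through the times, states and actions of its transitions.

From $L\ge2$ independent episodes with mean return $\overline G$, form the leave-one-out estimate

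$$\widehat g=\frac1{L-1}\sum_{l=1}^L(G_l-\overline G)\,W_l .\tag{5}$$

**Theorem 1: Telescoped ATPG Approximation.** *Each form makes at most $3+6\eta H$ queries per episode.*

*(a) The exact form satisfies $E[\widehat g]=g$, whether or not (A1)–(A3) hold.*

*(b) Under (A1) and (A2), the transition form satisfies*

$$|E[\widehat g]-g|\le\Delta\sum_{t=1}^{H-1}\gamma^tE\|J_t-J_{t-1}\|\le\eta B\Delta T.\tag{6}$$

*(c) Under (A1)–(A3), the record form satisfies $|E[\widehat g]-g|\le3\eta B\Delta T$.*

*(d) Under (A1) and (A2), the exact and transition forms satisfy*

$$E|\widehat g-E[\widehat g]|^2\le32\,(B\Delta H)^2/L.\tag{7}$$

*Under (A1)–(A3), the record form satisfies (7) with 288 in place of 32.*

No lower bound on the action probabilities enters these bounds. For fixed γ < 1, (A2) holds with $\Delta=2\sup|r|/(1-\gamma)$. Part (c) therefore gives the vanishing bias that Grudic and Ungar sought, with a rate, uniformly in $H$, from actual returns and without continuity of $Q$. In the small-step regime it gives bias O(δ) and variance O(1/L) from O(1) queries per episode.

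**Proof:** Let $\mathcal F_t$ contain the block draws and the history up to $s_t$, excluding $a_t$. Then $E[c_t\mid\mathcal F_t]=0$ and $E[I_t\mid\mathcal F_t]=\lambda_t$.

*Properties of (3).* A block needs queries only at $\tau_0$, $u^-$ and $u^+$. Since $k\ge1/(2\eta)$, there are at most $1+2\eta H$ blocks.

Fix the episode. Two consecutive elements $\tau'<\tau''$ of $\mathcal T\cap[\tau_0,\tau]$ are selected with probability $(\tau''-\tau')/k$. Averaging (3) over $u$ thus gives a telescoping sum, and

$$E[\widehat J_\tau\mid\text{episode}]=J_\tau .$$

Under (A1), $\|\widehat J_\tau\|\le B+k\eta B\le2B$.

In each form, the matrix multiplying $c_t$ or $\widehat c_t$ is $\mathcal F_t$-measurable. So is $v_t$, which gives $E[\widehat c_t\mid\mathcal F_t]=0$. Thus $W$ is a sum of martingale differences. Since (5) is a sample covariance, $E[\widehat g]=E[GW]$.

*Part (a).* Average over the block draws and apply (1).

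*Part (b).* Average over the draws and subtract from (1). Rewards received before $a_t$ is chosen contribute zero to the term at time $t$. Therefore

$$g-E[\widehat g]=\sum_{t\ge1}\gamma^tE\big[(J_t-J_{\sigma(t)})\,c_t\,Q_t(s_t,a_t)\big].$$

By (A2), the values $Q_t(s_t,a)$ lie in an interval of length Δ. For any $\mathcal F_t$-measurable matrix $X$,

$$\begin{aligned}&\big|E[Xc_tQ_t(s_t,a_t)\mid\mathcal F_t]\big|\\&\quad=\tfrac12\Big|\sum_{a,b}\pi_t(a)\pi_t(b)\,(X(a)-X(b))\,(Q_t(s_t,a)-Q_t(s_t,b))\Big|\\&\quad\le\tfrac12\Big(1-\sum_a\pi_t(a)^2\Big)\|X\|\Delta .\end{aligned}\tag{8}$$

For $t\ge1$ we have $1-\sum_a\pi_t(a)^2\le1-(1-\lambda_t)^2\le2\lambda_t$. The bias is therefore at most

$$\Delta\sum_{t\ge1}\gamma^tE\big[\lambda_t\|J_t-J_{\sigma(t)}\|\big]=\Delta\,E\sum_{t\ge1}\gamma^tI_t\|J_t-J_{\sigma(t)}\| .$$

By the triangle inequality,

$$\gamma^t\|J_t-J_{\sigma(t)}\|\le\sum_{\sigma(t)<i\le t}\gamma^i\|J_i-J_{i-1}\|.$$

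The intervals $(\sigma(t),t]$ with $I_t=1$ are disjoint, which proves (6). The same disjointness gives

$$\sum_{t\ge1}\gamma^tE[\lambda_tj_t]=E\sum_{t\ge1}\gamma^tI_tj_t\le T.\tag{9}$$

*Part (c).* If $\eta j_t>1$, then $|v_t|_1=2\lambda_t$. Otherwise $v_t=\pi_{\sigma(t)}-\pi_t$, and (A3) gives

$$|v_t(a)|\le(e^{\eta j_t}-1)\,\pi_t(a)\le2\eta j_t\,\pi_t(a).$$

The entries of $v_t$ sum to zero, so $|v_t|_1\le2\sum_{a\ne a_{t-1}}|v_t(a)|$. In both cases $|v_t|_1\le4\lambda_t\min\{1,\eta j_t\}$. It follows that

$$|\widehat c_t|_1\le6,\qquad E\big[|\widehat c_t-c_t|_1\mid\mathcal F_t\big]=2(1-\lambda_t)|v_t|_1\le8\eta\lambda_tj_t .\tag{10}$$

The means of the record and transition forms differ by

$$\sum_{t\ge1}\gamma^tE\big[J_{\sigma(t)}(\widehat c_t-c_t)\,Q_t(s_t,a_t)\big].$$

As $\widehat c_t-c_t$ is conditionally centered, we may subtract from $Q_t$ the midpoint of its range, leaving a factor of magnitude at most Δ/2. By (2), (10) and (9), the sum has norm at most $2\eta B\Delta T$. Adding (6) proves (c).

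*Part (d).* Let $X_i$ be a Euclidean martingale with $X_0=0$ and increments bounded by $b$. Then $E|X_i|^2\le ib^2$, and expanding the fourth power gives

$$E|X_{i+1}|^4-E|X_i|^4\le6b^2E|X_i|^2+4b^3E|X_i|+b^4\le(8i+3)b^4 .$$

Hence $(E|X_n|^4)^{1/2}\le2nb^2$.

In the exact and transition forms, the increments of $W$ are bounded by $2B$. Also,

$$G-\rho=\sum_t\gamma^t\big(r_{t+1}+\gamma V_{t+1}(s_{t+1})-V_t(s_t)\big)$$

is a sum of martingale differences bounded by Δ. For an independent copy $(G',W')$, both $G-G'$ and $W-W'$ are martingale sums with $2H$ terms. By Cauchy–Schwarz,

$$E\big|\tfrac12(G-G')(W-W')\big|^2\le\tfrac14(4H\Delta^2)(16HB^2)=16(B\Delta H)^2 .$$

Estimate (5) is the U-statistic with kernel $\tfrac12(G-G')(W-W')$. The variance of a U-statistic of order two is at most $2/L$ times that of its kernel (Hoeffding, 1948). Applying this to each coordinate gives (7). In the record form, (10) bounds the increments of $W$ by $6B$, which multiplies the bound by nine. □

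### 4.2 Episodic Telescoped ATPG Algorithm

**STEP 1:** *Collect Episodes.* Run $L$ episodes. In each, group the terms of $W$ as $\sum_\tau J_\tau w_\tau$ over the queried times. The vectors $w_\tau\in\mathbb R^M$ are computed without derivatives.

**STEP 2:** *Estimate the Gradient.* Compute each $J_\tau w_\tau$ by one backward pass and form (5).

**STEP 3:** *Update the Policy.* Move θ a small step along $\widehat g$ and return to STEP 1.

## 5. Episodic ATPG and Subsampled REINFORCE

The original ATPG update at a transition is proportional to $\widehat Q_t-\widehat Q_{t+1}$, where both returns come from the same episode (Grudic & Ungar, 2000, equations (8)–(12)). Take one state, two equally likely actions ±1, reward equal to the action, γ < 1 and an infinite horizon. Here δ = 0 and $Q(a)=a$. Given $a_t$ and $a_{t+1}=-a_t$, the difference

$$\widehat Q_t-\widehat Q_{t+1}=a_t-(1-\gamma)\widehat Q_{t+1}$$

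has mean $(2-\gamma)a_t$, whereas their proof uses $2a_t$. The expected contribution of each step is thus only $1-\gamma/2$ times the claimed value. If instead γ = 1 and the only reward is terminal, the ATPG estimate is identically zero. Independent rollouts would avoid this difficulty, but Theorem 1 does not need them.

Next consider REINFORCE with each step retained independently with probability $p$ and reweighted by $1/p$. Take scores $a_tB/2$, γ = 1, and independent fair rewards ±Δ/2. The exact value baseline is zero, and the variance per episode is

$$\sum_{t=0}^{H-1}\frac{B^2\Delta^2(H-t)}{16p}\ge\frac{(B\Delta H)^2}{32p}.$$

With $q=pHL$ expected queries, the normalized squared error is at least $H/(32q)$. When $\eta H\ge1$, the exact form guarantees the same accuracy with an O(η) fraction of these queries.

## 6. Minimax Evaluation

Let γ = 1. An estimator sees all states, actions, action probabilities and rewards of $L$ episodes. It learns how the policy depends on θ only through at most $q$ queries, which it may choose adaptively and at random after seeing the episodes.

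Let $R(L,q)$ be the infimum, over such estimators, of the supremum of $E|\widehat g-g|^2$ over MDPs and policies satisfying (A1) and (A2). Define $R_{\rm tr}(L,q)$ likewise, but allow queries only at time 0 and at either end of an action transition.

**Theorem 2: Minimax Rates.** *Let $H\ge5$, $1/H\le\eta\le1$ and $L,q\ge1$. Up to absolute constant factors,*

$$R(L,q)\asymp(B\Delta H)^2\min\Big\{1,\ \frac1L+\frac{\eta H}q\Big\},$$

$$R_{\rm tr}(L,q)\asymp(B\Delta H)^2\min\Big\{1,\ \frac1L+\frac{\eta H}q+\eta^2\Big\}.$$

*Both rates are unchanged if (A3) is also imposed.*

**Proof:** For the upper bounds, apply Theorem 1 to $L'=\min\{L,\lfloor q/(9\eta H)\rfloor\}$ episodes. If $L'\ge2$, then $1/L'\le1/L+18\eta H/q$. If $L'<2$, then $1/L+\eta H/q\ge1/18$, and the estimate zero suffices because $|g|\le B\Delta H$.

The lower bounds occupy the next three subsections. By scaling θ and the rewards, it suffices to build examples with $B=1$ and Δ bounded by an absolute constant. Below, $c$ denotes positive absolute constants, and $m=\lfloor(H-1)/2\rfloor\ge H/3$.

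### 6.1 Hidden Signs

The actions are ±1, the policy is $\pi(s,a;\theta)\propto\exp(\theta a\,y(s)/2)$, and the current parameter is θ = 0. The actions are then independent fair signs, (A3) holds, and with $y_t=y(s_t)$,

$$g=\tfrac12E\Big[G\sum_ta_ty_t\Big].\tag{11}$$

Condition (A1) becomes $|y_t|\le1$ and $|y_t-y_{t-1}|\le\eta$.

At its first step the environment draws a uniform label from $10L^2$ possibilities. The state consists of this label and the history of actions and rewards. A fixed table assigns to each label a vector ε of signs, which determines $y$ and the reward law. We take $y_0=0$.

Each family below has a parameter ν, and its gradient depends on ν but not on the table. Put the uniform prior on tables. Except when two episodes share a label, which has probability at most 1/20, the experiment can be coupled to an *ideal experiment* in which each episode has fresh independent signs.

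Suppose two values of ν give gradients a distance $d$ apart, and ideal observation laws within total variation 2/5. The actual mixture laws are then within 1/2. Any test between them errs with probability at least 1/4 under one of the two. Testing by the gradient nearer to $\widehat g$ shows that

$$\sup E|\widehat g-g|^2\ge d^2/16.\tag{12}$$

This is Le Cam's two-point method (see Tsybakov, 2009).

### 6.2 The Cost of Restricting Queries to Transitions

For each of the $m$ odd times $t\le H-2$, put $y_t=\eta\varepsilon_t$. Put $y_t=0$ at other times. For each such odd $t$, after action $a_{t+1}$ pay

$$\nu\,\varepsilon_t\,a_t\,\mathbf 1\{a_{t-1}=a_t=a_{t+1}\},\qquad\nu\in\{-1,1\}.$$

All other rewards are zero.

Condition (A1) is immediate. Each reward has conditional mean zero until the first of its three actions is taken. One step therefore changes the conditional means of at most two rewards. Since $r_{t+1}+V_{t+1}(s_{t+1})-V_t(s_t)$ is the increment of $E[G\mid\mathcal F_t]$, condition (A2) holds with an absolute constant. By (11), $g=\nu\eta m/8$.

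A sign $\varepsilon_t$ affects a reward only when $a_{t-1}=a_t=a_{t+1}$. In that case time $t$ cannot be queried. In the ideal experiment, reversing ν and all such signs preserves the law of the signs and every available observation. The two observation laws are thus identical, and (12) gives

$$R_{\rm tr}(L,q)\ge c\,\eta^2H^2\quad\text{for all }L,q.\tag{13}$$

### 6.3 The Cost of Few Episodes and Few Queries

*Construction.* Let $h=\lceil1/(4\eta)\rceil$ and $n=\lfloor m/h\rfloor$. We have $h\le\lceil H/4\rceil\le m$ and $h\le5/(4\eta)$. Therefore

$$nh\ge m/2,\qquad n\ge2\eta H/15 .$$

Split the times $1,\dots,nh$ into $n$ segments of length $h$. At position $p$ of segment $i$, set

$$y_t=\varepsilon_i\beta_p,\qquad\beta_p=\frac{\min\{p,\,h+1-p\}}{8h}.$$

Set $y_t=0$ elsewhere. Consecutive values differ by at most $1/(4h)\le\eta$, so (A1) holds. Also $\sum_p\beta_p\ge h/32$.

Let χ clip its argument to $[-1,1]$, and define

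$$X_i=\frac{\varepsilon_i}{\sqrt h}\sum_{t\in\text{segment }i}a_t,\qquad z_i=\chi(X_i),\qquad f=\sin\Big(\frac1{\sqrt n}\sum_iz_i\Big).$$

The last $m$ steps, which follow all the segments, pay rewards $Y_1,\dots,Y_m\in\{-1,1\}$. They are generated sequentially from the joint mass function

$$2^{-m}(1+\nu f\varphi),\qquad\varphi=\sin\Big(\alpha\sum_jY_j\Big),\qquad\alpha=m^{-1/2},\qquad0\le\nu\le\tfrac12 .$$

Other rewards are zero.

For independent fair signs $\xi_1,\dots,\xi_N$ with sum $S$, taking imaginary parts of complex exponentials gives

$$\begin{aligned}E\sin(x+\alpha S)&=\sin x\,\cos^N\alpha,\\ E[\xi_1\sin(x+\alpha S)]&=\cos x\,\sin\alpha\,\cos^{N-1}\alpha .\end{aligned}\tag{14}$$

We also use $\cos^N(N^{-1/2})\ge(1-1/(2N))^N\ge1/2$. It follows that the expected return, given the history through the last segment, is $\nu\mu f$, where

$$\mu=m\sin\alpha\,\cos^{m-1}\alpha\in[\sqrt m/3,\sqrt m].$$

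*Condition (A2).* Given the label, $f$ has mean zero by symmetry, so the first step does not change the expected return. Changing one action changes $f$ by at most $2/\sqrt{nh}$. The increments of $E[G\mid\mathcal F_t]$ during the segments are therefore at most $2\nu\mu/\sqrt{nh}\le\sqrt2$. They are then zero until the rewards begin.

After $j$ rewards, put $x=\alpha(Y_1+\dots+Y_j)$, $C=\cos^{m-j}\alpha$ and $w=1-j/m$. By (14), the expected remaining reward is

$$\sqrt m\cdot\frac{\tan\alpha}{\alpha}\cdot\frac{\nu f\,wC\cos x}{1+\nu fC\sin x}.$$

Here $(\tan\alpha)/\alpha<2$. Because $|\nu f|\le1/2$, the last fraction is Lipschitz in $(w,C,x)\in[0,1]^2\times\mathbb R$ with an absolute constant. Each of $w,C,x$ changes by at most α per step. The value thus changes by O(1) per step, and the reward has magnitude one. This proves (A2).

*Size of the gradient.* For $t$ in segment $i$, exchangeability within the segment and the independence and symmetry of the $z_j$ give

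$$E[\varepsilon_ia_tf]=\frac1{\sqrt h}\,E\Big[X_i\sin\frac{z_i}{\sqrt n}\Big]\prod_{j\ne i}E\cos\frac{z_j}{\sqrt n}\ \ge\ \frac{\sin1}{2\sqrt{nh}}\,E[X_i\chi(X_i)] .$$

Since $EX_i^2=1$ and $EX_i^4\le3$, Hölder's inequality gives $E|X_i|\ge1/\sqrt3$. Also $x\chi(x)\ge|x|-1/4$. The last expectation therefore exceeds 0.3. By (11),

$$g\ge c\,\nu\mu\sqrt{nh}\ge c\,\nu H,\tag{15}$$

while $g=0$ when ν = 0. The gradient does not depend on the table, because the products $\varepsilon_ia_t$ are independent fair signs for every table.

*Information in the queries.* Work in the ideal experiment, and index episodes by $l$. The transcript consists of the visible data, the estimator's random choices and the query answers. Let $P_\nu$ be its law.

When ν = 0, the signs are independent of the visible data. A query reveals at most one sign, and given the transcript the unrevealed signs remain independent and fair. The likelihood ratio of the complete data, including the signs, is $\prod_l(1+\nu f_l\varphi_l)$. Consequently

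$$\frac{dP_\nu}{dP_0}=\prod_l(1+\nu\bar f_l\varphi_l),\qquad\bar f_l=E_0[f_l\mid\text{transcript}].$$

Let $Z_l$ be the sum of the revealed $z_i$ in episode $l$. Averaging over the other signs multiplies $\sin(Z_l/\sqrt n)$ by a product of cosines. Hence $\bar f_l^{\,2}\le\min\{1,Z_l^2/n\}$.

Under $P_0$, each newly revealed $z_i$ has conditional mean zero and magnitude at most one. Each query therefore increases $\sum_lZ_l^2$ by at most one in expectation, however it is chosen. Thus $\sum_lE_0Z_l^2\le q$.

Now $E_0[\bar f_l\varphi_l]=E_0[f_l\varphi_l]=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Therefore

$$\mathrm{KL}(P_0\|P_\nu)\le\nu^2\sum_lE_0\bar f_l^{\,2}\le\nu^2\min\{L,q/n\}.$$

Choose $\nu^2=\frac14\min\{1,\max\{1/L,n/q\}\}$. Pinsker's inequality bounds the total variation by $\sqrt{1/8}<2/5$. From (12), (15) and $n\ge2\eta H/15$,

$$R(L,q)\ge cH^2\min\{1,\ 1/L+\eta H/q\}.$$

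Since $R_{\rm tr}\ge R$, this and (13) complete the proof. □

These examples can be given small steps and Lipschitz values. Their state spaces are finite trees. Give each node its own coordinate vector, and map a node to δ times the sum of the vectors on its path from the root. In the $\ell^1$ norm every step then has length δ. Across an edge, $J$ changes by at most $\eta B$, and $V$ and $Q$ change by O(Δ). When η and Δ are O(δ), all Lipschitz constants are bounded.

## 7. Discussion and Conclusion

Action transitions determine the performance gradient to normalized accuracy of order η, and in the worst case no number of episodes improves on this. Localizing to transitions therefore costs only a constant factor for batches of up to order $\eta^{-2}$ episodes. For larger batches, moving the same number of queries off the transitions removes the bias entirely. For large $L$, order $\eta H$ queries per episode are necessary and sufficient to attain the rate $1/L$ available from differentiating at every step.

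The savings concern differentiations and stored states, since the agent must still evaluate its policy in order to act. The variance bound uses a common initial state within a batch. The lower bounds allow stochastic dynamics and state spaces of arbitrary dimension, so faster rates may be possible with low dimension or smooth deterministic dynamics. We report no experiments.
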